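\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of the Hulett--Wootters Bound\\ on Linear Repair of Piggybacking Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $(n,k)$ piggybacking code with a linear scalar MDS base code, dimension $k\ge 3$, and $t$ substripes, where $2\le t\le n-k$. Hulett and Wootters proved that, if the piggybacking functions are linear, such a code cannot linearly repair every node from every set of $k+t-1$ helpers with the optimal bandwidth of $k+t-1$ symbols. We give a short, self-contained proof that uses no dual code, repair matrices or normal forms. From two optimal repair schemes on the same nodes, we write down a codeword that one of them confuses with zero. The proof also covers nonlinear piggybacking functions, provided that the helpers still send linear functions of their contents.
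\end{abstract}

\section{Introduction}

A distributed storage system must regularly rebuild the contents of a lost server from the servers that remain. The amount of data sent for this purpose is the \emph{repair bandwidth} \cite{dimakis}. The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran \cite{piggy} lowers it by a simple device: store $t$ words of a base code side by side, and add functions of the earlier words to the later ones.

Hulett and Wootters \cite{hw} showed that this device has a limit. With a scalar MDS base code of dimension $k\ge3$, with $2\le t\le n-k$, and with linear piggybacks and linear repair, it cannot reach the optimal bandwidth $k+t-1$ for every failed node and every set of $k+t-1$ helpers. Their proof passes to the dual code, represents a repair scheme by $t$ matrices, and reduces these matrices to a standard form. In this paper we prove the theorem directly, by looking at codewords.

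\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A short proof.} We observe that an optimal linear repair scheme for node $i$ determines part of the code. On base codewords that vanish at $i$, the piggyback between the last two substripes is coordinatewise multiplication by a fixed vector, modulo the base code. For $k\ge 3$, comparing these vectors for two nodes proves the theorem in a few lines.
\item \textbf{Nonlinear piggybacks.} The proof never uses linearity of the piggybacking functions, so that assumption can be dropped while the others are kept. This answers part of the last open question in \cite{hw}.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} gives the definitions, and Section~\ref{sec:related} discusses earlier work and states the results. Sections~\ref{sec:char} and~\ref{sec:any} contain the whole proof of the main theorem. Section~\ref{sec:some} reuses the argument to recover the bound of \cite{hw} for linebacking codes, and Section~\ref{sec:concl} concludes.

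\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Notation}
Nodes are numbered $0,\dots,n-1$ and substripes $0,\dots,t-1$. In an array $c\in\F_q^{n\times t}$, the row $c_j\in\F_q^t$ is the content of node $j$, and the columns are the substripes. For $\sigma,x\in\F_q^n$, we write $\sigma*x$ for the coordinatewise product. We assume $k\ge2$ and $2\le t\le n-k$, as in \cite{hw}, and put $d=k+t-1$.

\subsection{Erasure Coding and the Exact Repair Problem}
A code of length $n$ is an \emph{$(n,k)$ MDS code} if every assignment of values to any $k$ nodes extends to exactly one codeword. It is \emph{scalar} if each node holds one symbol of $\F_q$. In a linear scalar MDS code, the words vanishing on $k-1$ given nodes are thus the multiples of a single word, which is nonzero at all other nodes.

A \emph{linear repair scheme} for node $i$ of a code $\cC\subseteq\F_q^{n\times t}$ consists of a set of \emph{helpers} $j\neq i$ and $\F_q$-linear maps $g_j:\F_q^t\to\F_q^{b_j}$ such that, for $c\in\cC$, the \emph{responses} $g_j(c_j)$ determine $c_i$. Its \emph{bandwidth} is $\sum_j b_j$. We call a linear scheme \emph{perfect} if it has $d$ helpers and bandwidth at most $d$. (Fixing the number of helpers loses nothing, since helpers with $b_j=0$ can be added or removed.)

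The code has \emph{perfect bandwidth in the ``any $d$'' regime} if each node has a perfect scheme from every set of $d$ other nodes. In the \emph{``some $d$'' regime}, one such set per node is enough.

\subsection{Piggybacking}

\begin{definition}\label{def:pb}
Let $\cC_0\subseteq\F_q^n$ be a linear scalar $(n,k)$ MDS code. Let $p_s:\cC_0^{\,s}\to\F_q^n$, for $1\le s\le t-1$, be arbitrary functions, and let $p_0=0$. The \emph{piggybacking code} $\cC$ with base code $\cC_0$ has one codeword for each choice of $x^{(0)},\dots,x^{(t-1)}\in\cC_0$, and substripe $s$ of this codeword is
\[ x^{(s)}+p_s(x^{(0)},\dots,x^{(s-1)}). \]
It is a \emph{linebacking code} if $p_s=0$ for all $s<t-1$.
\end{definition}

The codes studied in \cite{hw} are those in which every $p_s$ is linear. In general we may assume $p_s(0,\dots,0)=0$, because subtracting a fixed array from all codewords only shifts the responses by known constants. The code $\cC$ is MDS: values on $k$ nodes determine $x^{(0)},x^{(1)},\dots$ in turn. Restricting $\cC$ to a set of at least $k$ nodes gives a piggybacking code over the restricted base code.

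Write $[x,y]$ for the array whose last two substripes are $x$ and $y$ and whose other substripes are zero. With $p(x)=p_{t-1}(0,\dots,0,x)$, the definition gives
\begin{equation}\label{eq:code}
[x,y]\in\cC \quad\Longleftrightarrow\quad x\in\cC_0 \ \text{ and }\ y\in p(x)+\cC_0 .
\end{equation}
In particular, $[0,y]\in\cC$ for every $y\in\cC_0$.

\section{Related Work and Our Results}\label{sec:related}

The closest work is \cite{hw}, which contains the only earlier proof of the main theorem that we know of. That proof first extends the characterization of linear repair by dual codewords \cite{gw} to array codes (Theorem~1 there). It then computes the dual of a piggybacking code (Lemma~2), studies operations on repair matrices and their supports (Lemma~4, Observations~6 and~7), establishes a standard form (Lemma~8), and compares two schemes in that form (Lemma~11).

We need none of this apparatus, but we keep the plan of its last step: compare two schemes on the same nodes through the last two substripes, and show that they differ by one scalar $\lambda$. We also add a multiple of one substripe to another, an operation whose dual version appears in \cite[Lemma~5]{hw}.

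\paragraph{Known lower bounds.}
By the cut-set bound \cite{dimakis}, repair of an MDS code from $d=k+t-1$ helpers takes at least $d$ symbols. Over large enough fields, product-matrix codes attain this in the ``any $d$'' regime for $t\ge k-1$ \cite{pm}, so the theorem of \cite{hw} separates piggybacking codes from general MDS codes. Shah, Rashmi, Kumar and Ramchandran \cite[Section~VI]{shah} showed that no linear code attains it in this regime for $t\le k-3$. They proved that optimal repair forces \emph{interference alignment}, and that the alignment needed for some nodes obstructs the repair of others. Our contradiction is of the same kind.

Lemma~\ref{lem:align} below is a form of their alignment property, together with the standard equality case of the cut-set bound (see, e.g., \cite[Appendix~B]{ag}). It is not new, and we prove it to keep the argument self-contained. For linear codes, the codewords on which all responses vanish were recently studied by Zhang, Li and Hu \cite{zlh} as the \emph{null-space code} of a scheme.

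\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $2\le t\le n-k$. Let $\cC$ be an $(n,k)$ piggybacking code over $\F_q$ with $t$ substripes, a linear scalar MDS base code, and arbitrary piggybacking functions. Among any $k+t$ nodes, at most one has a linear repair scheme of bandwidth at most $k+t-1$ from the other $k+t-1$. In particular, $\cC$ does not have perfect bandwidth in the ``any $d$'' regime.
\end{theorem}

For linear piggybacking functions, the last sentence is the main theorem of \cite{hw} (Theorem~10), and the stronger sentence before it is their Lemma~11.

\section{Perfect Bandwidth Repair Schemes}\label{sec:char}

In this section $\cC$ is a piggybacking code of length $n=k+t$. We fix a perfect scheme for a node $i$, so all other nodes are helpers. A helper is \emph{silent} on a codeword if its response is zero. Since the zero array is a codeword,
\begin{equation}\label{eq:silent}
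\text{if all helpers are silent on $c\in\cC$, then $c_i=0$.}
\end{equation}
The first lemma is a partial converse.

\begin{lemma}\label{lem:align}
Each helper sends exactly one symbol. If a codeword $c$ has $c_i=0$ and $k-1$ helpers are silent on $c$, then all helpers are silent on $c$.
\end{lemma}

\begin{proof}
Split the helpers in any way into a set $J$ of size $k-1$ and a set $R$ of size $t$. By the MDS property, exactly $q^t$ codewords vanish on $J$, and they have distinct values at $i$. Only the responses of $R$ can tell them apart, so $R$ sends at least $t$ symbols. On average, a set of $t$ helpers sends a fraction $t/d$ of the bandwidth, which is at most $t$ symbols. Hence every such set sends exactly $t$. As $t<d$, exchanging one helper for another shows that all $b_j$ are equal, and so equal to $1$.

The $q^t$ codewords vanishing on $J$ therefore produce all $q^t$ possible responses of $R$. Now suppose that $c_i=0$ and that $J$ is silent on $c$. Choose a codeword $c'$ vanishing on $J$ on which $R$ responds as it does on $c$. All responses to $c$ and $c'$ agree, so $c'_i=c_i=0$. Then $c'$ vanishes on $k$ nodes, so $c'=0$, and $R$ is silent on $c$.
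\end{proof}

The second lemma reads off the piggyback from the repair scheme.

\begin{lemma}\label{lem:diag}
After the responses are rescaled by nonzero constants, there is a vector $\sigma\in\F_q^n$ such that
\begin{enumerate}
\item[(a)] helper $j$ sends $y_j-\sigma_jx_j$ on $[x,y]$, and
\item[(b)] $[x,\sigma*x]\in\cC$ for every $x\in\cC_0$ with $x_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $[x,y]$, helper $j$ sends one symbol $\alpha_jx_j+\beta_jy_j$. Applying \eqref{eq:silent} to a codeword $[0,y]$ with $y_i=1$ shows that $\beta_\ell\ne0$ for some helper $\ell$. Suppose that $\beta_j=0$ for another helper $j$. Take $y\in\cC_0$ that equals $1$ at $\ell$ and vanishes at $i$ and at $k-2$ helpers other than $j$ and $\ell$. On $[0,y]$, these $k-2$ helpers and $j$ are silent but $\ell$ is not, contrary to Lemma~\ref{lem:align}. So we can divide each response by $\beta_j$ and put $\sigma_j=-\alpha_j/\beta_j$. Set $\sigma_i=0$.

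(b) Since $\cC_0$ is MDS, some $y\in p(x)+\cC_0$ agrees with $\sigma*x$ at $i$ and at $k-1$ helpers. The codeword $[x,y]$ vanishes at $i$, and those $k-1$ helpers are silent on it. By Lemma~\ref{lem:align} all helpers are silent, which says that $y=\sigma*x$.
\end{proof}

\section{``Any $d$'' Regime}\label{sec:any}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restrict $\cC$ to the given $k+t$ nodes, and suppose that two of them, numbered $0$ and $1$, have perfect schemes. Let $\sigma$ and $\tau$ be their respective vectors from Lemma~\ref{lem:diag}. Choose nonzero words $x,z\in\cC_0$ with
\[ x_0=\dots=x_{k-2}=0, \qquad\qquad z_0=1,\quad z_1=\dots=z_{k-1}=0 . \]

Since $k\ge3$, the word $x$ vanishes at both $0$ and $1$. So $[x,\sigma*x]$ and $[x,\tau*x]$ are both codewords, and $(\sigma-\tau)*x\in\cC_0$ by \eqref{eq:code}. This word vanishes on the $k-1$ zeros of $x$, so it equals $\lambda x$ for some $\lambda\in\F_q$. As $x$ has no other zeros,
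\begin{equation}\label{eq:lambda}
\sigma_j=\tau_j+\lambda\qquad\text{for all } j\ge k-1 .
\end{equation}

Since $z_1=0$, the array $[z,\tau*z]$ is a codeword. By \eqref{eq:code}, so is
\begin{equation}\label{eq:bad}
c=[z,\ \tau*z+\lambda z].
\end{equation}
In the repair of node $0$, helper $j$ responds to $c$ with $(\tau_j+\lambda-\sigma_j)\,z_j$. The second factor is zero for $1\le j\le k-1$, and the first is zero for all larger $j$ by \eqref{eq:lambda}. Thus all helpers are silent on $c$. But $c_0\neq0$ because $z_0=1$, and this contradicts \eqref{eq:silent}.
\end{proof}

\begin{remark}[The hypotheses]
The condition $k\ge3$ is needed: for $k=2$ and large $q$, perfect bandwidth is attainable \cite[Theorem~12]{hw}. Linearity of the responses over $\F_q$ cannot be dropped in general either. For all $k<d<n$, Tamo, Ye and Barg \cite[Theorem~4]{tyb} construct a Reed--Solomon code, over a large field, in which any $d$ helpers can repair any other node by each sending a fraction $1/(d-k+1)$ of a symbol. Their responses are linear only over a subfield. For $d=k+t-1$, storing $t$ words of this code with zero piggybacks costs one symbol per helper.
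\end{remark}

\section{``Some $d$'' Regime}\label{sec:some}

Perfect bandwidth is sometimes attainable in this regime with $k=3$ \cite[Theorem~13]{hw}. For linebacking codes, however, we can build the codeword \eqref{eq:bad} once for each substripe before the last. This recovers a second result of Hulett and Wootters. The counting in the first paragraph of the proof is theirs.

\begin{theorem}[{\cite[Theorem~18]{hw}}]\label{thm:line}
Let $k\ge3$ and $\frac{n-k+1}{2}<t\le n-k$. In an $(n,k)$ linebacking code with $t$ substripes and a linear piggybacking function, some node has no linear repair scheme of bandwidth at most $k+t-1$.
\end{theorem}

\begin{proof}
Suppose that each node has a perfect scheme. Since $2t\ge n-k+2$, we have $nd>\binom n2$, so some two nodes help each other. Each of their schemes involves $k+t$ nodes, counting the failed one, so the two schemes share at least $2(k+t)-n\ge k+2$ nodes. Number the nodes so that the failed ones are $0$ and $1$, and $0,\dots,k+1$ are shared.

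Apply Lemma~\ref{lem:diag} to each scheme on its own $k+t$ nodes, and then restrict to the nodes $0,\dots,k+1$. The construction of \eqref{eq:bad} uses only the conclusions of that lemma, \eqref{eq:code}, and the MDS property, all of which survive restriction. Extending the result back to all $n$ nodes, we obtain a codeword on which helpers $1,\dots,k+1$ of node $0$ are silent. Its value at node $0$ is $e_{t-2}$ plus a multiple of $e_{t-1}$, where $e_0,\dots,e_{t-1}$ is the standard basis of $\F_q^t$.

Permuting the first $t-1$ substripes of a linebacking code gives another linebacking code, so the same holds with any $s\le t-2$ in place of $t-2$. We get $t-1$ codewords whose values at node $0$ are linearly independent, and on which helpers $1,\dots,k+1$ are silent. Node $0$ has only $t-2$ further helpers, each sending one symbol. Hence all helpers are silent on some nontrivial linear combination of these codewords. This combination is a codeword that is nonzero at node $0$, contradicting \eqref{eq:silent}.
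\end{proof}

\section{Conclusion}\label{sec:concl}

Over a linear scalar MDS base code, a perfect linear repair scheme forces the last piggyback to act diagonally, modulo the base code, on words that vanish at the failed node. For $k\ge3$, two such schemes on the same $k+t$ nodes are incompatible, whether or not the piggybacks are linear. Our argument does not settle the following questions from \cite{hw}.
\begin{enumerate}
\item By how much must the bandwidth exceed $k+t-1$? Lemma~\ref{lem:align} uses exact equality in the cut-set bound.
\item Does Theorem~\ref{thm:line} fail for general piggybacking codes? There the substripes cannot be permuted, and the proof yields only one codeword in place of $t-1$.
\end{enumerate}

\end{document}
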